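# Limit laws and the choice of prior in overfitted mixture models

Claude

*Autonomous unpublished manuscript*

**Summary.** A mixture with a fixed number $k$ of components is fitted to data from a mixture of $k_0<k$ components of the same smooth $d$-parameter family. Under second-order identifiability, we describe the posterior distribution of the small weights, up to factors bounded in probability, by an explicit measure that does not involve the data. For priors of product form this gives an integral test that is necessary and sufficient for the extra components to be emptied. Under a further square integrability condition we obtain the limits of the whole posterior distribution and of the marginal likelihood, for all Dirichlet hyperparameters. At the value $d/2$, for which Rousseau and Mengersen conjectured that there is no stable limit, each extra weight vanishes like $n^{-U}$ with $U$ uniform on $(0,\frac12)$. We then ask when the extra weights are $o(n^{-1/2})$ and the other components obey the Bernstein–von Mises theorem of the true model. A symmetric product prior has this property exactly when its mass near 0 is slowly varying. A symmetric Dirichlet prior with a hyperprior having $k$ moments has it exactly when the support of the hyperprior reaches 0. These last two results need only identifiability of finite order, which we verify for Gaussian mixtures with unknown covariance matrices.

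*Keywords*: Bernstein–von Mises theorem; Dirichlet prior; Mixture models; Oracle property; Overfitting; Slow variation

## 1. Introduction

When the number of components of a mixture is unknown, it is common to fit too many and to let the posterior distribution dispose of the surplus. The model is

$$f_\theta=\sum_{j=1}^k p_jg_{\gamma_j},\qquad \theta=(p_1,\dots,p_k,\gamma_1,\dots,\gamma_k)\in\Theta_k,\quad \gamma_j\in\Gamma\subset\mathbb R^d,$$

whereas $X^n=(X_1,\dots,X_n)$ is an independent sample from

$$f_0=\sum_{i=1}^{k_0}p_i^0g_{\gamma_i^0},\qquad k_0<k,$$

with positive weights and distinct $\gamma_i^0$. Rousseau and Mengersen (2011) gave the basic justification of this practice. Under strong identifiability and a Dirichlet $\mathcal D(\alpha_1,\dots,\alpha_k)$ prior, the extra weights are of order $n^{-1/2}$, up to logarithms, if every $\alpha_j<d/2$. They do not vanish at any polynomial rate if every $\alpha_j>d/2$. The sparse finite mixtures of van Havre *et al.* (2015) and Malsiner-Walli *et al.* (2016) rest on this result.

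That theorem says where the posterior mass lies for certain priors. To use an overfitted model in place of the true one we need answers to three further questions.

First, which priors empty the extra components? Rousseau and Mengersen left open the case $\min\alpha_j\le d/2\le\max\alpha_j$, and conjectured that there is no stable limit when all the $\alpha_j$ equal $d/2$. Under second-order identifiability, theorem 1 reduces this question to a deterministic integral. For Dirichlet priors the answer is that at least $k-k_0$ of the $\alpha_j$ must be less than *or equal to* $d/2$.

Second, what does the posterior distribution converge to? Theorem 2 gives the limit, under an additional integrability condition, as an explicit functional of a Gaussian process. It plays the role of the Bernstein–von Mises theorem for these models.

Third, is inference on the surviving components the same as if $k_0$ were known? Theorem 3 characterizes, within two large classes, the priors for which it is. No fixed symmetric Dirichlet prior qualifies, but a gamma hyperprior on its parameter is enough. The characterization covers Gaussian mixtures with unknown covariances, which are not identifiable to second order.

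The closest earlier limit theory is that of Watanabe (2009). For analytic models on compact parameter sets it gives limits in co-ordinates produced by a resolution of singularities, which must be found model by model. The order of the marginal likelihood and its phase transition are known in this way for some families; see Watanabe and Watanabe (2022) and, for a general account, Drton and Plummer (2017). Explicit limits for overfitted mixtures exist for the likelihood ratio (Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003), the maximum likelihood estimator (Le *et al.*, 2026) and mean field approximations (Pham *et al.*, 2026). The last of these have a different threshold, $(d+1)/2$. The perturbations of $f_0$ in our limit are the tangent directions of those papers. What we identify is the measure that the exact posterior puts on them. Other work on the exact posterior concerns rates (Guha *et al.*, 2021; Ascolani, 2026) or the number of occupied components (Alamichel *et al.*, 2024).

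Section 2 states the results and Section 3 applies them. Proofs are in Appendix A.

## 2. Main results

### 2.1. Assumptions and notation

The sample space is a Borel subset of a Euclidean space, and $\Gamma$ is open with a boundary of Lebesgue measure 0. We write $G_\gamma$, $F_\theta$ and $F_0$ for the distributions with densities $g_\gamma$, $f_\theta$ and $f_0$, and also for integration with respect to them. We abbreviate $g_{\gamma_i^0}$ and $G_{\gamma_i^0}$ to $g_i$ and $G_i$. The norm of $L^2(F_0)$ is $\|\cdot\|$, the empirical measure is $\mathbb P_n$ and $\mathbb G_n=\sqrt n(\mathbb P_n-F_0)$.

The prior is $\Pi$, the posterior is $P^\pi(\cdot|X^n)$, and

$$L_n(\theta)=\sum_{l=1}^n\log\frac{f_\theta(X_l)}{f_0(X_l)},\qquad D_n=\int e^{L_n}\,\mathrm d\Pi .$$

The relation $\asymp_P$ means that a ratio and its inverse are bounded in probability. Put

$$r=k-k_0,\qquad d_0=dk_0+k_0-1,\qquad \varepsilon=n^{-1/2},\qquad \eta=\min_ip_i^0/(4k).$$

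The *surplus* $s$ is the sum of the $r$ smallest weights.

Let the *cell* $\Gamma_i$ consist of the points of $\Gamma$ whose nearest true parameter is $\gamma_i^0$, with ties broken by index. For $\theta\in\Theta_k$ let $\sigma(j)$ be the index of the cell containing $\gamma_j$, and set

$$I_i=\sigma^{-1}(i),\qquad P_i=\sum_{j\in I_i}p_j,\qquad \delta_j=\gamma_j-\gamma^0_{\sigma(j)}.$$

The heaviest component $\ell(i)$ in $I_i$ is its *leader*. The other components are *followers*, and $J$ is the set of their labels.

*Assumption 1.* Regularity: near each $\gamma_i^0$, $G_\gamma\ll F_0$ and $\gamma\mapsto g_\gamma/f_0$ is twice continuously differentiable as a map into $L^2(F_0)$. Its derivatives at $\gamma_i^0$ are written $\nabla g_i/f_0$ and $H_i=\mathrm D^2g_i/f_0$.

*Assumption 2.* Identifiability of order $q\ge2$: the $g_i$ and the entries of the $\nabla g_i$ are linearly independent, and there are a bounded vector-valued function $T$ and $c_0>0$ such that

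$$|F_\theta T-F_0T|\ge c_0\sum_{j=1}^kp_j(|\delta_j|\wedge1)^q,\qquad\theta\in\Theta_k.\tag{1}$$

*Assumption 3.* Prior: the $\gamma_j$ are independent of $p$ and of each other, with a bounded, continuous and positive density $h$. The weights have a positive density $\pi$ on the open simplex. For each $b>0$ there is a bounded function $w_b$, tending to 0 at 0, such that

$$|\log\pi(p)-\log\pi(p')|\le w_b(|p-p'|)$$

whenever every co-ordinate in which $p$ and $p'$ differ is at least $b$ in both.

*Assumption 4.* Integrability: $G_\gamma\ll F_0$ for all $\gamma$, and $\gamma\mapsto g_\gamma/f_0$ is continuous from $\Gamma$ into $L^2(F_0)$.

Neither compactness of $\Gamma$ nor a posterior concentration rate is assumed. Assumption 3 imposes no shape or smoothness on $\pi$ as the small weights tend to 0. It holds for *product priors*

$$\pi(p)=C(p)\prod_{j=1}^k\varphi_j(p_j),\tag{2}$$

where $C$ is continuous and positive on the closed simplex and each $\varphi_j$ is continuous, positive and integrable on $(0,1]$. The priors of Rousseau and Mengersen (2011) have $\varphi_j(p)=p^{\alpha_j-1}$. Appendix A.5 shows that it also holds for *hierarchical Dirichlet priors*

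$$p\,|\,\alpha\sim\mathcal D(\alpha,\dots,\alpha),\qquad\alpha\sim\nu,\qquad\int_{(0,\infty)}\alpha^k\,\nu(\mathrm d\alpha)<\infty.\tag{3}$$

To check assumption 2, embed the sample space in a compact metric space and let $\mathcal G$ be the weak closure there of $\{G_\gamma\}$. We identify integrable functions with signed measures.

*Proposition 1.*

(a) Let assumption 1 hold. Suppose that $G_\gamma\to G_i$ weakly only if $\gamma\to\gamma_i^0$. Suppose also that
$$\sum_{i\le k_0}\{a_ig_i+b_i^{\mathrm T}\nabla g_i+\mathrm{tr}(B_i\mathrm D^2g_i)\}+\sum_{j\le k}c_jQ_j=0,$$
with $B_i$ positive semidefinite, $c_j\ge0$ and $Q_j\in\mathcal G\setminus\{G_1,\dots,G_{k_0}\}$, forces all the coefficients to vanish. Then assumption 2 holds with $q=2$.

(b) The family of all non-singular Gaussian distributions on $\mathbb R^m$ satisfies assumptions 1 and 2, with a finite $q$ depending only on $k$ and $m$.

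The condition in part (a) is a form of strong identifiability (Chen, 1995). Gaussian location families on $\mathbb R^d$ and the Poisson family satisfy it, together with assumptions 1 and 4. Inequalities like (1) for the $L_1$-distance are due to Gassiat and van Handel (2014) for location families and to Ho and Nguyen (2016) for Gaussian families on compact sets; Zhang and Zhang (2026) found the best order in the latter case. Finite families of test functions were used for mixtures by Wei *et al.* (2023).

### 2.2. Which priors empty the extra components

For each map $\sigma$ from $\{1,\dots,k\}$ onto $\{1,\dots,k_0\}$, let $\Delta_\sigma$ be the set of positive weight vectors with $P_i=p_i^0$ for all $i$. On it, $\mathrm dp$ is Lebesgue measure in the $r$ co-ordinates left after omitting one from each $I_i$. Define

$$Z_n^\kappa(\chi)=\sum_\sigma\int_{\Delta_\sigma}\chi\,\pi(p)\prod_{j=1}^k(p_j\vee n^{-1/2})^{-\kappa}\,\mathrm dp,\qquad\rho_n(\chi)=\frac{Z_n^{d/2}(\chi)}{Z_n^{d/2}(1)},\tag{4}$$

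$$a_n=n^{-d_0/2-rd/4}\,Z_n^{d/2}(1)\prod_i(p_i^0)^{d/2}.$$

Thus $\rho_n$ is a non-random probability distribution for $(\sigma,p)$. Call $\chi$ a *function of the small weights* if it is a measurable function of $(p_j\wedge\eta)_{j\le k}$ with values in $[0,1]$. An example is $s\wedge\eta$.

*Theorem 1.* Under assumptions 1–3 with $q=2$, we have $D_n\asymp_Pa_n$. There is $c>0$ such that, for every sequence $\chi_n$ of functions of the small weights,

$$E^\pi(\chi_n|X^n)=O_P\{\rho_n(\chi_n)+e^{-cn}\},\qquad\rho_n(\chi_n)=O_P\{E^\pi(\chi_n|X^n)\}.$$

The factor in (4) has a simple origin. A follower of weight $p\gg\varepsilon$ must stay within about $(\varepsilon/p)^{1/2}$ of a true parameter, which leaves it a volume $(\varepsilon/p)^{d/2}$. For $p\le\varepsilon$ the available volume is of order 1.

*Corollary 1.* Under the assumptions of theorem 1, take a product prior (2) and count the labels $j$ for which

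$$\int_0^1p^{-d/2}\varphi_j(p)\,\mathrm dp=\infty.$$

(a) If there are at least $r$, then $P^\pi(s>x|X^n)\to0$ in probability for every $x>0$.

(b) If there are fewer than $r$, then $P^\pi(s<x_n|X^n)\to0$ in probability for every sequence $x_n\to0$.

### 2.3. The limit of the posterior distribution

One set of co-ordinates covers emptying, merging and all the scales between them:

$$t_j=\sqrt n\,p_j,\qquad u_j=1\wedge\frac{\log(1/p_j)}{\log n},\qquad v_j=(1\vee t_j)^{1/2}\delta_j,$$

$$\xi=\sqrt n\,\Big((P_i-p_i^0)_{i<k_0},\ \Big(\sum_{j\in I_i}p_j\delta_j/p_i^0\Big)_{i\le k_0}\Big)\in\mathbb R^{d_0}.$$

The vector $\omega=(\sigma,p,t,u)$ lies in a compact metric space once $t_j=\infty$ is allowed. We regard $\rho_n$ as a law for $\omega$, so every subsequence of $\rho_n$ has a weakly convergent subsequence.

The score and the information of the $k_0$-component model are

$$\dot l=\big(((g_i-g_{k_0})/f_0)_{i<k_0},\ (p_i^0\nabla g_i/f_0)_{i\le k_0}\big),\qquad\mathcal I=F_0(\dot l\,\dot l^{\mathrm T}).$$

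For $\gamma\in\Gamma_i$ let $R(\gamma)=\{g_\gamma-g_i-(\gamma-\gamma_i^0)^{\mathrm T}\nabla g_i\}/f_0$. Then, exactly,

$$\sqrt n\,(f_\theta/f_0-1)=\xi^{\mathrm T}\dot l+\sum_{j=1}^kt_jR(\gamma_j).\tag{5}$$

We now build the limit. Given $(\omega,v,\xi)$, put $\gamma_j=\gamma^0_{\sigma(j)}+(1\vee t_j)^{-1/2}v_j$, which is $\gamma_{\sigma(j)}^0$ when $t_j=\infty$, and

$$S=\xi^{\mathrm T}\dot l+\sum_{j:\,t_j<\infty}t_jR(\gamma_j)+\frac12\sum_{j:\,t_j=\infty}v_j^{\mathrm T}H_{\sigma(j)}v_j .$$

Let $\lambda_\omega$ be Euclidean volume on the $rd$-dimensional space

$$\Big\{v\in\mathbb R^{kd}:\ \sum_{j\in I_i}p_j^{1/2}v_j=0\ \text{ for all }i\Big\}.$$

Let $W$ be the isonormal Gaussian process on the centred functions in $L^2(F_0)$, and let $\mathcal E(S)=\exp\{W(S)-\|S\|^2/2\}$. For a limit point $\rho$ of $\rho_n$, and a jointly measurable version of $W(S)$, define the random measure

$$\Lambda(\mathrm d\omega,\mathrm dv,\mathrm d\xi)=\mathcal E(S)\prod_{j=1}^kh(\gamma_j)\mathbb 1\{\gamma_j\in\Gamma_{\sigma(j)}\}\ \rho(\mathrm d\omega)\,\lambda_\omega(\mathrm dv)\,\mathrm d\xi .\tag{6}$$

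*Theorem 2.* Let assumptions 1–4 hold with $q=2$, and let $n\to\infty$ along a sequence on which $\rho_n\to\rho$ weakly. The total mass $|\Lambda|$ is almost surely positive and finite. The samples and $W$ can be realized on one probability space so that, in probability, $\mathbb G_nU\to W(U)$ for every centred $U\in L^2(F_0)$ and

$$D_n/a_n\to|\Lambda|,\qquad P^\pi\{(\omega,v,\xi)\in\cdot\,|X^n\}\to\Lambda/|\Lambda|.$$

The last convergence is weak, and it holds in total variation for the marginal law of $\xi$.

The theorem therefore describes every limit point of the posterior. For Dirichlet priors the whole sequence converges; see Section 3.1.

### 2.4. When overfitting has no first-order cost

Keep the $k_0$ heaviest components, renormalize their weights and label them to be as close as possible to the true ones. Let $\zeta\in\mathbb R^{d_0}$ be $\sqrt n$ times the difference between this parameter and the true parameter. We say that the prior has the *oracle property* if, in probability,

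$$P^\pi(\sqrt n\,s>x|X^n)\to0\quad\text{for every }x>0,\tag{7}$$

$$\big\|P^\pi(\zeta\in\cdot\,|X^n)-\mathcal N(\mathcal I^{-1}\mathbb G_n\dot l,\ \mathcal I^{-1})\big\|_{\mathrm{TV}}\to0.\tag{8}$$

The normal law in (8) is the Bernstein–von Mises approximation for an analyst who knows $k_0$.

*Theorem 3.* Let assumptions 1–3 hold, with any finite $q$.

(a) A product prior (2) with $\varphi_1=\dots=\varphi_k=\varphi$ has the oracle property if and only if $\Phi(x)=\int_0^x\varphi$ is slowly varying at 0, i.e. $\Phi(x/2)/\Phi(x)\to1$ as $x\to0$.

(b) A hierarchical Dirichlet prior (3) has the oracle property if and only if $\nu\{(0,a)\}>0$ for every $a>0$.

(c) If $q=2$ and assumption 4 holds, then (8) implies (7) for every prior satisfying assumption 3.

The conditions in (a) and (b) involve neither the kernel nor $d$, $k$ or $k_0$. An example for (a) is $\varphi(p)=1/\{p\log^2(e/p)\}$. Part (c) shows that, in the setting of theorem 2, a prior that fails (7) also changes the inference on the true components.

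The proofs use a single test, built from $T$, to bound the likelihood at all scales without logarithmic loss. On the remaining region the likelihood ratio converges in mean at each point, and we integrate this convergence in the manner of Ibragimov and Has'minskii (1981).

## 3. Examples

### 3.1. Dirichlet priors

Write $U^\perp$ for the residual of $U$ after projection on the span of the entries of $\dot l$. Put

$$\psi(\gamma)=(g_\gamma/f_0-1)^\perp,\qquad\beta(\gamma)=\mathcal I^{-1}G_\gamma\dot l,\qquad\hat\xi=\mathcal I^{-1}W(\dot l).$$

*Corollary 2.* Let assumptions 1–4 hold with $q=2$, and take the prior (2) with $\varphi_j(p)=p^{\alpha_j-1}$ and $\alpha_1\le\dots\le\alpha_k$. Then theorem 2 holds along the full sequence, and $a_n$ is asymptotic to a positive constant times

$$n^{-\{d_0+\sum_{j\le r}(\alpha_j\wedge d/2)\}/2}\,(\log n)^{\#\{j\le r:\ \alpha_j=d/2\}}.$$

In the limit the followers are $r$ labels with the smallest $\alpha_j$, all values above $d/2$ counting as tied. A follower has $0<t_j<\infty$ if $\alpha_j<d/2$, has $u_j$ uniform on $(0,\frac12)$ if $\alpha_j=d/2$, and has $p_j>0$ if $\alpha_j>d/2$.

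For the prior $\mathcal D(\alpha,\dots,\alpha)$ the limiting posterior is as follows.

(a) If $\alpha<d/2$, the pairs $(t_j,\gamma_j)_{j\in J}$ have density proportional to
$$\mathcal E\Big\{\sum_{j\in J}t_j\psi(\gamma_j)\Big\}\prod_{j\in J}t_j^{\alpha-1}h(\gamma_j).$$
Given these pairs, $\zeta\sim\mathcal N\{\hat\xi-\sum_{j\in J}t_j\beta(\gamma_j),\ \mathcal I^{-1}\}$.

(b) If $\alpha=d/2$, the $r$ exponents $u_j$ of the followers are independent and uniform on $(0,\frac12)$, whatever the value of $W$. Independently of them, $(\sigma(j),v_j)_{j\in J}$ has density proportional to
$$\mathcal E\Big(\frac12\sum_{j\in J}v_j^{\mathrm T}H_{\sigma(j)}^\perp v_j\Big)\prod_{j\in J}h(\gamma^0_{\sigma(j)}).$$

(c) If $\alpha>d/2$ then, given $\sigma$, the vectors $(p_j/p_i^0)_{j\in I_i}$ are independent with laws $\mathcal D(\alpha-d/2,\dots,\alpha-d/2)$, whatever the value of $W$.

Part (b) settles the conjecture of Rousseau and Mengersen under these assumptions. In their sense of stability, namely that the ordered weights approach the true weights padded with zeros, the critical posterior is stable. What remains random is the rate: $p_j=n^{-u_j}$ and $|\delta_j|$ is of order $n^{-(1-2u_j)/4}$.

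Theorem 1 also gives the order of posterior means. Under its assumptions and the prior $\mathcal D(\alpha,\dots,\alpha)$, with $b=d/2-\alpha$,

$$E^\pi(s|X^n)\asymp_P\begin{cases}n^{-1/2},&b>1,\\ n^{-1/2}\log n,&b=1,\\ n^{-b/2},&0<b<1,\\ 1/\log n,&b=0.\end{cases}\tag{9}$$

Rousseau and Mengersen inferred from their theorem that this mean is of order $n^{-1/2}$, up to logarithms, for all $\alpha<d/2$. Their theorem is unaffected, but the inference requires $\alpha\le d/2-1$, so it fails for every $\alpha$ when $d\le2$. Rare merged configurations then dominate the mean.

In the simplest critical case, $k_0=1$, $k=2$ and $\alpha=d/2$, theorem 2 gives the constant as well. For every kernel that it covers,

$$\log(n)\,E^\pi(s|X^n)\to2\log2\quad\text{in probability}.\tag{10}$$

The leading term is still about 0.15 at $n=10^4$, so critical emptying is very hard to see in simulations.

### 3.2. Gaussian mixtures with unknown covariance matrices

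Consider Gaussian components in any dimension, with independent normal–inverse Wishart priors on the unrestricted parameter space. The heat equation prevents second-order identifiability, so theorems 1 and 2 do not apply. Proposition 1(b) and theorem 3 do apply.

With a gamma hyperprior on $\alpha$, as proposed by Malsiner-Walli *et al.* (2016), the oracle property holds for every finite Gaussian mixture $f_0$ and every $k>k_0$. By (8), equal-tailed credible intervals for the parameters of the $k_0$ heaviest components have the same asymptotic length and coverage as when $k_0$ is known. If $\alpha$ is fixed, at however small a value, the oracle property fails.

## 4. Discussion

Emptying the extra components and making them irrelevant are different requirements. For a symmetric product prior and a kernel that is identifiable to second order, the first holds exactly when $\int p^{-d/2}\varphi(p)\,\mathrm dp$ diverges. The second holds exactly when $\Phi$ is slowly varying. Dirichlet priors with $\alpha\le d/2$ meet only the first. For $\alpha<d/2$, corollary 2(a) shows the cost: the posterior of the true components is displaced by $\sum t_j\beta(\gamma_j)$, on the scale of its own standard deviation.

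All the results are for fixed $k$ and a fixed, correctly specified $f_0$. They are not uniform as true components approach each other or lose their weight. Property (7) does not say that the extra components receive no observations. For kernels with $q>2$ and priors without the oracle property, we have not obtained the limit law.

## Appendix A: Proofs

Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$, $\theta$ or $\chi$.

### A.1. Proof of proposition 1

Linear independence of the $g_i$ and the entries of the $\nabla g_i$ is part of the hypothesis in (a). In (b) it follows from the Fourier argument below. It remains to prove (1).

Let $T_1,T_2,\dots$ be dense in the unit ball of continuous functions on the compactified sample space. If (1) fails for all $T$ and $c_0$, there is a sequence $\theta_N$ with

$$\max_{l\le N}|(F_{\theta_N}-F_0)T_l|<N^{-1}\sum_jp_j(|\delta_j|\wedge1)^q .\tag{11}$$

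Pass to a subsequence on which $\sigma$ is constant and each $G_{\gamma_j}$ has a weak limit $Q_j$. Call $j$ *near* if $\delta_j\to0$ and *far* otherwise. For far $j$, the limit $Q_j$ is not a true component.

*Part (a).* Expand the near components to second order. This writes $F_{\theta_N}-F_0$ as a combination of the $g_i$, $\nabla g_i$, $\mathrm D^2g_i$ and the far $G_{\gamma_j}$, with a remainder that is $o(\sum_{\rm near}p_j|\delta_j|^2)$ in $L_1$. The coefficient of $\mathrm D^2g_i$ is $\frac12\sum p_j\delta_j\delta_j^{\mathrm T}$, summed over the near $j\in I_i$.

Let $A$ be the sum of the norms of all the coefficients. Then the remainder is $o(A)$, and so is the right-hand side of (11). Divide by $A$ and extract a limit of the coefficients. We obtain a non-trivial combination of the kind in the statement that annihilates every $T_l$, and hence is 0. This is a contradiction.

*Part (b).* Assumption 1 holds because $f_0\ge p_i^0g_i$ and the derivatives of $g_\gamma$ are polynomials times $g_\gamma$. We use the one-point compactification. Each $Q_j$ is then a possibly singular Gaussian law or the point mass at infinity. Recall that exponentials of distinct polynomials without constant terms are linearly independent over the polynomials.

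Write $\delta_j=(a_j,V_j)$ for the changes in mean and covariance, and $w_j=|a_j|+|V_j|^{1/2}$. Expand

$$\exp(a^{\mathrm T}z+z^{\mathrm T}Vz/2)=\sum_{l\ge0}E_l(a,V;z),$$

where $E_l$ is homogeneous of degree $l$ in $z$. Then $E_l(xa,x^2V;z)=x^lE_l(a,V;z)$. For near $j\in I_i$, Taylor's formula gives

$$g_{\gamma_j}=\sum_{l\le q}E_l(a_j,V_j;-\nabla_x)\,g_i+O(w_j^{q+1})\quad\text{in }L_1.$$

Let $M_l(z)=\sum p_jE_l(a_j,V_j;z)$, summed over these $j$, and let $|M_l|$ be the norm of its coefficients. We claim that for a suitable $q$, eventually along the sequence,

$$\max_{1\le l\le q}|M_l|\ge c\max_jp_jw_j^q.\tag{12}$$

Given (12), the argument of part (a) applies, with the partial derivatives of $g_i$ in $x$ of orders $0,\dots,q$ as the expansion terms. It yields a non-trivial relation $\sum_i\mathcal P_i(\nabla_x)g_i+\sum_jc_jQ_j=0$, with polynomials $\mathcal P_i$ and $c_j\ge0$. The point masses at infinity must have coefficient 0. Fourier transformation and the independence just recalled then force all the other coefficients to vanish, a contradiction.

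To choose $q$, regard the coefficients in $z$ of $\sum_{j\le k}p_jE_{l'}(a_j,V_j;z)$ as polynomials in $(p_j,a_j,V_j)_{j\le k}$. By Hilbert's basis theorem, for each $l$ there is $L(l)>l$ such that their vanishing for $l\le l'\le L(l)$ implies their vanishing for all $l'\ge l$. Take $2k+1$ consecutive disjoint windows $[l,L(l)]$, starting at 1, and let $q$ be the last endpoint.

Suppose that the left-hand side of (12) is $o(\max_jp_jw_j^q)$ along a subsequence. Discard the terms with $p_jw_j=0$ and put $B_l=\max_jp_jw_j^l$. Since $w_j\to0$, we have $|M_l|=o(B_l)$ for $1\le l\le q$. We may assume that every ratio $p_jw_j^l/B_l$ converges. Call $j$ *active* at $l$ if the limit is positive.

The logarithm of this ratio is concave in $l$, so each $j$ is active on an interval. The active set therefore changes at most $2k$ times, and it is constant and non-empty on one of the windows. Fix $j_0$ in it. A window contains two consecutive integers, so $p_j/p_{j_0}$ and $w_j/w_{j_0}$ have positive finite limits for active $j$. Along a further subsequence,

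$$(p_j/p_{j_0},\ a_j/w_{j_0},\ V_j/w_{j_0}^2)\to(\bar p_j,\bar a_j,\bar V_j),\qquad\bar p_j>0,\quad(\bar a_j,\bar V_j)\ne0.$$

Dividing $M_l$ by $p_{j_0}w_{j_0}^l$ gives $\sum_{\rm active}\bar p_jE_l(\bar a_j,\bar V_j;z)=0$ on the window, and hence for all larger $l$. So $\sum\bar p_j\exp(\bar a_j^{\mathrm T}z+z^{\mathrm T}\bar V_jz/2)$ is a polynomial. This contradicts linear independence and proves (12). ∎

### A.2. Co-ordinates and two bounds

In this section assumptions 1–3 hold with any $q$.

*Localization.* Add bounded entries to $T$ until the vectors $G_iT$ and the partial derivatives of $G_\gamma T$ at the $\gamma_i^0$ are linearly independent. Rescale so that $|T|\le1$. Inequality (1) persists with a new $c_0$.

Take closed balls $U_i$ about $\gamma_i^0$, of a small radius $b_0<1$, inside the cells and inside the neighbourhoods of assumption 1. By continuous differentiability,

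$$\Big|\sum_iw_iG_{\gamma_i}T-\sum_iw_i'G_{\gamma_i'}T\Big|\ge c\sum_i(|w_i-w_i'|+|\gamma_i-\gamma_i'|)\tag{13}$$

for $w_i,w_i'\in[\eta,1]$ and $\gamma_i,\gamma_i'\in U_i$.

Put $\tau=|F_\theta T-F_0T|$ and $\Theta^*=\{\tau\le\tau_0\}$. By (1) and Jensen's inequality, $|F_\theta T-\sum_iP_iG_iT|\le C\tau^{1/q}$. Hence, for small $\tau_0$, every $\theta\in\Theta^*$ has $|P_i-p_i^0|\le\eta$, and its leaders have weights at least $3\eta$. By (1) their parameters lie in the $U_i$.

Let $p^*\in\Delta_\sigma$ be obtained from $p$ by adjusting only the weights of the leaders. These remain at least $2\eta$. Therefore $\pi(p)\asymp\pi(p^*)$, and functions of the small weights agree at $p$ and $p^*$. The same comparison, integrated over small changes of the leaders' weights, shows that the integrals (4) are finite.

*Co-ordinates.* Call a pair $(\sigma,\ell)$ a *chart*. There are finitely many. In a chart, $(p^*,v_J,\xi)$ determines $\theta$. Indeed, writing $\ell$ for $\ell(i)$ and $\xi_i$ for the $i$th location block of $\xi$,

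$$t_\ell\delta_\ell=p_i^0\xi_i-\sum_{j\in I_i\cap J}t_j(1\vee t_j)^{-1/2}v_j.\tag{14}$$

For bounded $(v_J,\xi)$ this gives

$$v_\ell=-\sum_{j\in I_i\cap J}(p_j/p_\ell^*)^{1/2}v_j+O(n^{-1/4}).\tag{15}$$

The change of variables is triangular. The cell totals contribute $\varepsilon^{k_0-1}$ to the Jacobian, each leader contributes $(\varepsilon p_i^0/p_\ell)^d$, and each follower contributes $(1\vee t_j)^{-d/2}$. Hence

$$\mathrm d\Pi=a_nA_n\,\rho_n(\sigma,\mathrm dp^*)\,\mathrm dv_J\,\mathrm d\xi,\qquad A_n=\frac{\pi(p)}{\pi(p^*)}\prod_{j\le k}h(\gamma_j)\prod_{i\le k_0}\frac{(p_i^0p^*_{\ell(i)})^{d/2}}{p_{\ell(i)}^d}.\tag{16}$$

*Local expansion.* We use the following standard fact. If $F_{\theta_n}\ll F_0$ and $S_n=\sqrt n(f_{\theta_n}/f_0-1)\to S$ in $L^2(F_0)$, then

$$L_n(\theta_n)=\mathbb G_nS-\|S\|^2/2+o_P(1).\tag{17}$$

It follows from lemma 25.14 of van der Vaart (1998), because $\sqrt n\{(f_{\theta_n}/f_0)^{1/2}-1\}=S_n/\{1+(1+\varepsilon S_n)^{1/2}\}\to S/2$ in $L^2(F_0)$.

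*The test.* Fix $K$ and let $B_n=\{|\mathbb G_nT|\le K\}$, so that $P_0(B_n^{\mathrm c})\le K^{-2}$. Hoeffding's inequality in the direction of $F_\theta T-F_0T$, followed by (1), gives

$$E_0(\mathbb 1_{B_n}e^{L_n(\theta)})\le P_\theta(B_n)\le e^{-(\sqrt n\tau-K)_+^2/2}\le C_K\exp\Big\{-\sqrt n\,\tau-\sum_jt_j(|\delta_j|\wedge1)^q\Big\}.\tag{18}$$

*Lemma 1.* For any functions $\chi_n$ of the small weights, put $N_n=\int_{\Theta^*}\chi_ne^{L_n}\mathrm d\Pi$. Then

$$E_0(\mathbb 1_{B_n}N_n)\le C_K\,\varepsilon^{d_0+rd/q}Z_n^{d/q}(\chi_n),\qquad\varepsilon^{d_0+rd/2}Z_n^{d/2}(\chi_n)=O_P(N_n).$$

Moreover $P^\pi(\theta\notin\Theta^*|X^n)=O_P(e^{-cn})$.

*Proof.* Fix a chart and the followers. By (13), the set of the $d_0$ free leader parameters for which $\tau\le x$ has diameter at most $Cx$. The integral of $e^{-\sqrt n\tau/2}$ over these parameters is therefore at most $C\varepsilon^{d_0}$. For each follower,

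$$\int e^{-t_j(|\delta_j|\wedge1)^q}h(\gamma_j)\,\mathrm d\gamma_j\le C(1\vee t_j)^{-d/q}=C\varepsilon^{d/q}(p_j\vee\varepsilon)^{-d/q}.$$

Integrating (18) and using $\pi(p)\le C\pi(p^*)$ proves the upper bound. A factor $e^{-\sqrt n\tau/2}$ has been left unused, and we shall need it later.

For the lower bound, choose the chart that carries the largest part of $\rho_n(\chi_n)$. Consider the $\theta$ obtained from $p^*$ in that chart, $|\xi|\le1$ and $|v_j|\le b_0$ for $j\in J$. Formula (16) holds whether or not $\ell$ still leads in $p$, and here $A_n\ge c$.

By (5), (15) and assumption 1, any sequence of such $\theta_n$ has a subsequence on which $S_n$ converges in $L^2(F_0)$. So these points lie in $\Theta^*$. By (17), for each $a>0$ there is $x>0$ such that $P_0(e^{L_n(\theta)}<x)\le a$ for all of them and all large $n$.

Let $Q_n$ be the probability measure on this set proportional to $\chi_n\,\mathrm d\rho_n\,\mathrm dv_J\,\mathrm d\xi$. Fubini's theorem and Markov's inequality show that $Q_n(e^{L_n}\ge x)\ge\frac12$ with probability at least $1-2a$. On that event $N_n\ge cx\,a_n\rho_n(\chi_n)$, as required.

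Taking $\chi_n=1$ shows that $1/D_n=O_P(n^{d_0/2+rd/4})$. The last assertion now follows from the Gaussian bound in (18). ∎

### A.3. Proofs of theorem 1, corollary 1 and expression (9)

When $q=2$ the two bounds of lemma 1 agree. Apply them to $\chi_n$ and to 1, and take the ratio. Since $K$ is arbitrary, theorem 1 follows.

For a product prior put

$$m_j=\int_0^1(p\vee\varepsilon)^{-d/2}\varphi_j(p)\,\mathrm dp,$$

and let $\mu_{j,n}$ be the integrand normalized to a probability law. In each chart, $\rho_n$ is within constant factors of

$$\{Z_n^{d/2}(1)\}^{-1}\prod_{j\in J}m_j\,\mu_{j,n}(\mathrm dp_j),$$

on a region lying between $(0,\eta]^r$ and $(0,1]^r$. Since $\mu_{j,n}\{(0,\eta]\}\ge c$, the masses of the charts are proportional to $\prod_Jm_j$, up to constant factors. Every set $J$ of size $r$ occurs, and $s\wedge\eta=(\sum_Jp_j)\wedge\eta$.

Call $j$ divergent if the integral in corollary 1 is infinite, i.e. if $m_j\to\infty$. In that case $\mu_{j,n}$ tends to the point mass at 0. Otherwise it converges in total variation to a law with a density.

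Suppose that at least $r$ labels are divergent. A set $J$ containing a non-divergent label is then negligible, as we see by exchanging that label for a divergent one outside $J$. So $\rho_n(s>x)\to0$. If fewer than $r$ labels are divergent, every $J$ contains a non-divergent one, and $\rho_n(s<x_n)\to0$. Theorem 1 now gives corollary 1.

Finally $s\wedge\eta\le s\le(s\wedge\eta)/\eta$. For the symmetric Dirichlet prior,

$$\rho_n(s\wedge\eta)\asymp\frac{\varepsilon^{1-b}+\int_\varepsilon^1p^{-b}\,\mathrm dp}{\varepsilon^{-b}+\int_\varepsilon^1p^{-b-1}\,\mathrm dp},$$

which gives (9). ∎

### A.4. Proof of theorem 2

*Step 1: coupling.* Let $(e_l)$ be an orthonormal basis of the centred functions in $L^2(F_0)$. By the central limit theorem and Skorokhod's representation, we can realize the samples so that $\mathbb G_ne_l\to W(e_l)$ almost surely for all $l$. Both $\mathbb G_n$ and $W$ are $L^2$-isometries, so $\mathbb G_nU\to W(U)$ in probability for every centred $U$. In the situation of (17), $e^{L_n(\theta_n)}$ and $\mathcal E(S)$ both have mean 1. Scheffé's lemma then gives

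$$E|e^{L_n(\theta_n)}-\mathcal E(S)|\to0.\tag{19}$$

*Step 2: tightness.* Let $\mathcal K_M=\{|\xi|\le M,\ |v_j|\le M\text{ for }j\in J\}$. We show that

$$\lim_{M\to\infty}\limsup_n\ a_n^{-1}E_0\Big(\mathbb 1_{B_n}\int_{\Theta^*\setminus\mathcal K_M}e^{L_n}\,\mathrm d\Pi\Big)=0.\tag{20}$$

In the proof of lemma 1, a follower contributes $(1\vee t)^{-d/2}$ times the measure $e^{-t(|\delta|\wedge1)^2}h(\gamma)\,\mathrm dv$. These measures are tight, uniformly in $t$. For $t\le1$ they are dominated by $h(\gamma_i^0+v)\,\mathrm dv$. For $t>1$ the mass of $\{|v|>M_1\}$ is at most

$$C\int_{|v|>M_1}e^{-|v|^2}\mathrm dv+t^{d/2}e^{-t}\int_{|\delta|>M_1/\sqrt t}h(\gamma)\,\mathrm d\gamma,$$

which tends to 0 uniformly in $t$ as $M_1\to\infty$. This handles the region where some follower has $|v_j|>M_1$.

Next, integrate (5) against $T\,\mathrm dF_0$. The matrix $F_0(T\dot l^{\mathrm T})$ is injective. Also $|F_0\{TR(\gamma_j)\}|\le C|\delta_j|^2$, by Taylor's formula for small $\delta_j$ and by boundedness of $T$ otherwise. Leaders have $t_\ell|\delta_\ell|^2\le\sqrt n\tau/c_0$ and followers have $t_j|\delta_j|^2\le|v_j|^2$. Thus

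$$|\xi|\le C\Big(\sqrt n\,\tau+\sum_{j\in J}|v_j|^2\Big).$$

Where all followers have $|v_j|\le M_1$ but $|\xi|>M$, the unused factor $e^{-\sqrt n\tau/2}$ is therefore at most $\exp(CM_1^2-cM)$. Letting $M\to\infty$ and then $M_1\to\infty$ proves (20).

*Step 3: ties are negligible.* Take two labels $j,l$ in the same cell. When mass is moved between them, with both weights kept above $\eta$, the density of $\rho_n$ changes by a bounded factor. Hence

$$\rho_n(p_j>3\eta,\ p_l>3\eta,\ |p_j-p_l|<x)\le Cx.$$

This set is open, so the bound passes to $\rho$. Leaders in $\Delta_\sigma$ have weight at least $4\eta$, so they are $\rho$-almost surely unique.

*Step 4: convergence on $\mathcal K_M$.* On an auxiliary probability space take $\omega_n\sim\rho_n$ converging almost surely to $\omega\sim\rho$. Fix a chart. By (16), the restriction of $a_n^{-1}e^{L_n}\mathrm d\Pi$ to that chart and to $\Theta^*$ has density $Y_n=A_ne^{L_n}$ with respect to $\mathrm d\rho_n\,\mathrm dv_J\,\mathrm d\xi$. We set $Y_n=0$ at co-ordinates that do not correspond to such a $\theta$. Note that $E(Y_n)\le C$.

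The space carrying $\lambda_\omega$ is the graph of the linear map in (15), so

$$\lambda_\omega(\mathrm dv)=\prod_i(p_i^0/p_{\ell(i)})^{d/2}\,\mathrm dv_J.$$

Let $Y$ be the resulting density of $\Lambda$, restricted to the chart, with respect to $\mathrm d\rho\,\mathrm dv_J\,\mathrm d\xi$. Then $E(Y)\le C$.

Fix $(v_J,\xi)\in\mathcal K_M$. Outside a null set, $\omega$ has unique leaders and no limiting $\gamma_j$ lies on the boundary of $\Gamma_{\sigma(j)}$. If $\omega$ is not in the chart, or some $\gamma_j$ is outside $\Gamma_{\sigma(j)}$, then $Y_n=Y=0$ eventually.

Otherwise, each term of (5) converges in $L^2(F_0)$ to the corresponding term of $S$. This follows from assumption 4 when the limiting $t_j$ is finite, and from assumption 1 and (15) when it is infinite. In particular $\theta\in\Theta^*$ eventually. Also $\pi(p)/\pi(p^*)\to1$ by assumption 3. So (19) gives

$$E|Y_n(\omega_n,v_J,\xi)-Y(\omega,v_J,\xi)|\to0.$$

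By dominated convergence, this remains true after integration over $\mathcal K_M$ and the auxiliary space.

The co-ordinates $(\omega,v)$ of $\theta$ converge to those of the limit point, and $\xi$ is the same for both. Hence the integrals over $\mathcal K_M$ of test functions converge in mean. The convergence is uniform over test functions bounded by 1 that are 1-Lipschitz in $(\omega,v)$ and merely measurable in $\xi$.

*Step 5: conclusion.* By step 4 and (20), $\Lambda(\mathcal K_{M'}\setminus\mathcal K_M)\to0$ in probability as $M\to\infty$, uniformly in $M'>M$. Thus $|\Lambda|<\infty$. It is positive because $\mathcal E(S)>0$. Now (20) and the last assertion of lemma 1 remove the restriction to $\Theta^*\cap\mathcal K_M$. Normalization completes the proof. ∎

For later use, orthogonality gives, for any centred $U$,

$$\mathcal E(\xi^{\mathrm T}\dot l+U)=\mathcal E(U^\perp)\exp(x^{\mathrm T}\mathcal I\hat\xi-x^{\mathrm T}\mathcal Ix/2),\qquad x=\xi+\mathcal I^{-1}F_0(\dot lU).\tag{21}$$

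### A.5. Proof of theorem 3

*Step 1: the hierarchical prior.* Put $y=-\sum_j\log p_j\ge y_0=k\log k$. Then

$$\pi(p)=e^y\Psi(y),\qquad\Psi(y)=\int B(\alpha)e^{-\alpha y}\,\nu(\mathrm d\alpha),$$

where $B(\alpha)$ is the Dirichlet normalizing constant. Stirling's formula gives $B(\alpha)e^{-\alpha y_0}\le C(1+\alpha)^{(k-1)/2}$. So $\tilde\nu(\mathrm d\alpha)=B(\alpha)e^{-\alpha y_0}\nu(\mathrm d\alpha)$ is finite and has a finite first moment.

The function $-\Psi'/\Psi$ is positive, decreasing and finite at $y_0$, so $\log\Psi$ is Lipschitz on $[y_0,\infty)$. This proves assumption 3. It also shows that, in each chart,

$$\pi(p)\asymp\int\prod_{j\in J}p_j^{\alpha-1}\,\tilde\nu(\mathrm d\alpha).\tag{22}$$

*Step 2: a consequence of the conditions in (a) and (b).* We show that either condition implies

$$Z_n^\kappa(\mathbb 1\{s>x\varepsilon\})=o\{Z_n^\kappa(1)\}\qquad\text{for all }\kappa>0,\ x>0.\tag{23}$$

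It suffices to treat the event that one given follower exceeds $x\varepsilon$, with $x<1$.

In case (a), the measure $(p\vee\varepsilon)^{-\kappa}\varphi(p)\,\mathrm dp$ gives mass $\varepsilon^{-\kappa}\Phi(\varepsilon)$ to $(0,\varepsilon]$. By slow variation, the share of $(x\varepsilon,\varepsilon]$ tends to 0. The mass of $(\varepsilon,1]$ is

$$\Phi(1)-\varepsilon^{-\kappa}\Phi(\varepsilon)+\kappa\int_\varepsilon^1p^{-\kappa-1}\Phi(p)\,\mathrm dp.$$

By Karamata's theorem (Bingham *et al.*, 1987), the last term is asymptotic to $\varepsilon^{-\kappa}\Phi(\varepsilon)$, which tends to infinity. So this mass is negligible too, and (23) follows.

In case (b), (22) gives $Z_n^\kappa(1)\ge c\int(\varepsilon^{\alpha-\kappa}/\alpha)^r\,\tilde\nu(\mathrm d\alpha)$. Fix $a\le\kappa/2$. The values $\alpha>a$ contribute $O(\varepsilon^{r(a-\kappa)})$ in total, which is negligible because $\tilde\nu\{(0,a/2)\}>0$.

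For $\alpha\le a$, the measure $(p\vee\varepsilon)^{-\kappa}p^{\alpha-1}\mathrm dp$ has total mass at most $2\varepsilon^{\alpha-\kappa}/\alpha$. Its mass above $x\varepsilon$ is at most $a\{\log(1/x)+2/\kappa\}\varepsilon^{\alpha-\kappa}/\alpha$. The upper limit of the ratio in (23) is thus $O(a)$, and $a$ is arbitrary.

*Step 3: (23) implies (7).* Let

$$b_n=\sum_\sigma\int_{\Delta_\sigma}\mathbb 1\{s\le\varepsilon\}\,\pi(p)\,\mathrm dp.$$

By (23), $\varepsilon^{r\kappa}Z_n^\kappa(1)\asymp b_n$ for every $\kappa$. Lemma 1 gives $\varepsilon^{d_0}b_n=O_P(D_n)$. It also shows that $\Theta^*\cap\{s>x\varepsilon\}$ contributes $o_P(\varepsilon^{d_0}b_n)$ to $D_n$. This proves (7). We may therefore restrict attention to $\Theta^*\cap\{s\le x_n\varepsilon\}$, for some $x_n\to0$.

*Step 4: (23) implies (8).* On this set the leaders are the $k_0$ heaviest components. Let $y$ now denote their labels together with $(p_j,\gamma_j)_{j\in J}$. Write

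$$f_\theta=f_{y,\zeta}=(1-s)f^\zeta+\sum_{j\in J}p_jg_{\gamma_j},\tag{24}$$

where $f^\zeta$ is the $k_0$-component mixture with local parameter $\zeta$.

By (13), $\sqrt n\tau\ge c|\zeta|-C$. The unused factor in lemma 1 then shows that $\{|\zeta|>M\}$ contributes at most $C_Ke^{-cM}\varepsilon^{d_0}b_n$ in expectation on $B_n$. So the posterior of $\zeta$ is tight. On $\{|\zeta|\le M\}$, assumption 3 shows that the prior is $\{1+o(1)\}\varepsilon^{d_0}\Pi_n(\mathrm dy)\,\mathrm d\zeta$ uniformly, where $\Pi_n$ has mass $O(b_n)$.

The ratios $g_{\gamma_j}/f_0$ need not be square integrable, so we expand the likelihood about $f_{y,0}$ instead of $f_0$. Let $\dot l_n$ be $\dot l\,\mathbb 1\{|\dot l|\le x_n^{-1/2}\}$ minus its $F_0$-mean, with $\dot l=0$ where $f_0=0$. Put

$$\mathcal Z_n(\zeta)=\exp(\zeta^{\mathrm T}\sqrt n\,\mathbb P_n\dot l_n-\zeta^{\mathrm T}\mathcal I\zeta/2),\qquad B_n'=\{|\sqrt n\,\mathbb P_n\dot l_n|\le K\}.$$

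Take any sequences $y=y_n$ and $\zeta_n\to\zeta$. Set

$$w=\frac{(1-s)f_0}{f_{y,0}}\in[0,1],\qquad S_n=\sqrt n\Big(\frac{f^{\zeta_n}}{f_0}-1\Big),\qquad V_n=\sqrt n\Big(\frac{f_{y,\zeta_n}}{f_{y,0}}-1\Big)=wS_n.$$

Here $S_n\to\zeta^{\mathrm T}\dot l$ in $L^2(F_0)$. We have $w\,\mathrm dF_{y,0}\le\mathrm dF_0$ and $F_{y,0}(1-w)=s\le x_n\varepsilon$. It follows that $V_n^2$ is uniformly integrable under $F_{y,0}$, and that

$$F_{y,0}(V_n-\zeta^{\mathrm T}\dot l_n)^2\le2\|S_n-\zeta^{\mathrm T}\dot l_n\|^2+Cs/x_n\to0.$$

Moreover

$$F_{y,0}V_n=0,\qquad\sqrt n\,|F_{y,0}\dot l_n|\le2x_n^{1/2},\qquad F_{y,0}(\zeta^{\mathrm T}\dot l_n)^2\to\zeta^{\mathrm T}\mathcal I\zeta.$$

Under sampling from $F_{y,0}$, a second-order expansion of the logarithm now gives

$$\sum_{l\le n}\log\{1+\varepsilon V_n(X_l)\}=\log\mathcal Z_n(\zeta_n)+o_P(1).$$

By Lindeberg's theorem the corresponding likelihood ratio, which has mean 1, tends in law to a log-normal variable with mean 1. It is therefore uniformly integrable. Also $\mathcal Z_n$ is bounded on $B_n'$. Changing measure from $F_0$ to $F_{y,0}$, we obtain

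$$\sup_{y,\ |\zeta|\le M}E_0\big\{\mathbb 1_{B_n'}\,|e^{L_n(y,\zeta)}-e^{L_n(y,0)}\mathcal Z_n(\zeta)|\big\}\to0.$$

Integrate over $y$ and divide by $D_n$. In $L_1\{|\zeta|\le M\}$, the posterior density of $\zeta$ is within $o_P(1)$ of a random multiple of $\mathcal Z_n(\zeta)$. Under $P_0$ we have $\sqrt n\,\mathbb P_n\dot l_n-\mathbb G_n\dot l\to0$ in $L^2$ and $P_0(B_n')\ge1-C/K^2$. Together with tightness, this gives (8).

*Step 5: necessity in (a) and (b).* For $x\le1$ let

$$b_n(x)=\sum_\sigma\int_{\Delta_\sigma}\mathbb 1\{\max_{j\in J}t_j\le x\}\,\pi(p)\,\mathrm dp.$$

Apply the lower bound of lemma 1 to $\{x<\max_Jt_j\le1\}$ and the upper bound to $\{\max_Jt_j\le x\}$. The ratio $\{b_n(1)-b_n(x)\}/b_n(x)$ is then $O_P$ of the posterior odds of these two events within $\Theta^*$. Under (7) it must tend to 0.

In case (a) this forces $\Phi(x\varepsilon)/\Phi(\varepsilon)\to1$ along $\varepsilon=n^{-1/2}$, for every $x<1$. By monotonicity, $\Phi$ is slowly varying. In case (b), if $\nu$ is carried by $[a,\infty)$ with $a>0$, then (22) gives $b_n(x)\le Cx^{ra}b_n(1)$, with $C$ independent of $x$. For small $x$ this is a contradiction.

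*Step 6: part (c).* Take a limit point $\rho$ and the construction in step 4 of Appendix A.4.

Suppose that a follower has $t_j=\infty$ in the limit. By (14), $\sqrt n|\delta_\ell|\to\infty$ in Lebesgue measure on $\mathcal K_M$. Either the $k_0$ heaviest components are the leaders or they miss a cell. In both cases $|\zeta|\to\infty$ in measure. Since (8) makes $\zeta$ tight, all followers have finite $t_j$, $\rho$-almost surely.

By (24), $\zeta$ then converges to the translate of $\xi$ defined by

$$S=\zeta^{\mathrm T}\dot l+\sum_{j\in J}t_j(g_{\gamma_j}/f_0-1).$$

By (21), its conditional law under $\Lambda/|\Lambda|$, given $(\omega,v)$, is

$$\mathcal N\Big\{\hat\xi-\sum_{j\in J}t_j\beta(\gamma_j),\ \mathcal I^{-1}\Big\}.\tag{25}$$

By (8), its marginal law is $\mathcal N(\hat\xi,\mathcal I^{-1})$. Comparing characteristic functions shows that $\sum_Jt_j\beta(\gamma_j)=0$ almost everywhere for $\Lambda$.

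Given $\omega$, the vector $\gamma_J$ has a positive density on $\prod_J\Gamma_{\sigma(j)}$. If some $t_j$ were positive, the continuous function $\beta$ would be constant on the interior of a cell. But at $\gamma_i^0$ the derivative of its $i$th location block is the identity divided by $p_i^0$. Hence $t_j=0$ for all followers, under every limit point $\rho$. Theorem 1 gives (7). ∎

### A.6. Proofs of corollary 2 and expression (10)

Use the notation of Appendix A.3. Direct integration gives the order of $m_j$ and the limiting law of $(p_j,t_j,u_j)$ under $\mu_{j,n}$.

| Case | $m_j$ is asymptotic to | Limit under $\mu_{j,n}$ |
|---|---|---|
| $\alpha_j<d/2$ | $\varepsilon^{\alpha_j-d/2}\{1/\alpha_j+1/(d/2-\alpha_j)\}$ | $p=0$, $u=\frac12$, and $t$ has density $\propto t^{\alpha_j-1}(1\vee t)^{-d/2}$ |
| $\alpha_j=d/2$ | $\frac12\log n$ | $p=0$, $t=\infty$, and $u$ is uniform on $(0,\frac12)$ |
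| $\alpha_j>d/2$ | $1/(\alpha_j-d/2)$ | $t=\infty$, $u=0$, and $p$ has density $\propto p^{\alpha_j-d/2-1}$ |

In a chart, $Z_n^{d/2}(1)\rho_n$ equals $\prod_Jm_j\mu_{j,n}$ multiplied by

$$C(p)\prod_ip_{\ell(i)}^{\alpha_{\ell(i)}-1-d/2}\ \mathbb 1\{\ell\text{ gives the leaders of }p\}.$$

This factor is bounded, is almost everywhere continuous under the limiting product law, and has a positive integral. The ratios of the products $\prod_Jm_j$ converge in $[0,\infty]$. So $\rho_n$ converges, and its limit charges exactly the charts in which $\prod_Jm_j$ has the largest order. The density in (6) does not involve $u$. This proves the general assertions.

For (a) and (b), the limiting weights of the followers are 0, so $v_\ell=0$ and $\lambda_\omega(\mathrm dv)=\mathrm dv_J$. Integrate out $\xi$ by (21) and note that $R(\gamma)^\perp=\psi(\gamma)$. In (a), also use $(1\vee t_j)^{-d/2}\mathrm dv_j=\mathrm d\gamma_j$ and (25), whose derivation needs only that the followers have finite $t_j$.

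For (c), all the $t_j$ are infinite, so the density in (6) depends on $v$ only through the matrices $\sum_{j\in I_i}v_jv_j^{\mathrm T}$. These are unchanged by orthogonal transformations acting on the index $j\in I_i$. Such a transformation takes $(p_j^{1/2})_{j\in I_i}$ to a co-ordinate axis. The integral over $(v,\xi)$ therefore depends on $\sigma$ but not on $p$. Given $\sigma$, the weights keep their law under $\rho$, which is the stated product of Dirichlet laws.

For (10), apply theorem 2, with the same coupling, to $\pi$ and to the prior proportional to $s\pi$. Both limits have $t_1=t_2=\infty$, so by the preceding paragraph they give the same $|\Lambda|$. Hence $E^\pi(s|X^n)/\rho_n(s)\to1$ in probability. Finally

$$\rho_n(s)\sim\frac{2}{\log n}\int_0^{1/2}\frac{\mathrm dp}{1-p}=\frac{2\log2}{\log n}.\qquad∎$$

## References

Alamichel, L., Bystrova, D., Arbel, J. and Kon Kam King, G. (2024) Bayesian mixture models (in)consistency for the number of clusters. *Scand. J. Statist.*, **51**. arXiv:2210.14201.

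Ascolani, F. (2026) Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. *Preprint*, arXiv:2606.29109.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987) *Regular Variation*. Cambridge: Cambridge University Press.

Chen, J. (1995) Optimal rate of convergence for finite mixture models. *Ann. Statist.*, **23**, 221–233.

Dacunha-Castelle, D. and Gassiat, E. (1999) Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.*, **27**, 1178–1209.

Drton, M. and Plummer, M. (2017) A Bayesian information criterion for singular models (with discussion). *J. R. Statist. Soc.* B, **79**, 323–380.

Gassiat, E. and van Handel, R. (2014) The local geometry of finite mixtures. *Trans. Am. Math. Soc.*, **366**, 1047–1072.

Guha, A., Ho, N. and Nguyen, X. (2021) On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, **27**, 2159–2188.

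van Havre, Z., White, N., Rousseau, J. and Mengersen, K. (2015) Overfitting Bayesian mixture models with an unknown number of components. *PLoS ONE*, **10**, e0131739.

Ho, N. and Nguyen, X. (2016) Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, **44**, 2726–2755.

Ibragimov, I. A. and Has'minskii, R. Z. (1981) *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026) Weak limits of parameter estimation in strongly identifiable mixture models. *Preprint*, arXiv:2610.25857.

Liu, X. and Shao, Y. (2003) Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.*, **31**, 807–832.

Malsiner-Walli, G., Frühwirth-Schnatter, S. and Grün, B. (2016) Model-based clustering based on sparse finite Gaussian mixtures. *Statist. Comput.*, **26**, 303–324.

Pham, T. M., Le, D. and Ho, N. (2026) Weak limits and phase transitions in variational inference for mixture models. *Preprint*, arXiv:2612.16309.

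Rousseau, J. and Mengersen, K. (2011) Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc.* B, **73**, 689–710.

van der Vaart, A. W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Watanabe, S. (2009) *Algebraic Geometry and Statistical Learning Theory*. Cambridge: Cambridge University Press.

Watanabe, T. and Watanabe, S. (2022) Asymptotic behavior of Bayesian generalization error in multinomial mixtures. *Preprint*, arXiv:2203.06884.

Wei, Y., Mukherjee, S. and Nguyen, X. (2023) Minimum Φ-distance estimators for finite mixing measures. *Preprint*.

Zhang, Y. and Zhang, Q. (2026) Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. *Preprint*, arXiv:2610.27265.
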